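# Motif size for goodness-of-fit of stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the subgraphs (motifs) must be for their densities to distinguish a generic stochastic block model with $k$ blocks from every other graphon. Our main result shows that $\sqrt{8\log_2 k}+O(\log\log k)$ vertices are necessary and sufficient, for all parameters outside a proper algebraic subset. The best previous upper bound was $2k+1$. The answer is larger, by a factor of $\sqrt2$, than the one suggested by counting parameters. The model has about $k^2/2$ parameters, yet its first $k^{4-o(1)}$ motif densities are reproduced exactly by models with arbitrarily many blocks. Both bounds come from computing the generic rank of a polynomial matrix. For the lower bound, this matrix is the Jacobian of the motif densities, extended by directions attached to triangles and $4$-cliques. We give consequences for goodness-of-fit tests and for determining the number of communities.

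## I. Introduction

The stochastic block model is a basic latent variable model for networks in statistics and machine learning (see, e.g., the survey [1]). It is often fitted and checked through the frequencies of small subgraphs, called motifs [2]–[4]. The densities of the motifs with at most $n$ vertices carry the same information as the law of an $n$-vertex sample from the network. A motif-based check can therefore certify a model only if no other network model has the same law on $n$ vertices.

How large $n$ must be is the *forcing* problem. For one block, four vertices suffice [5]. For $k$ blocks, Lovász and Sós [6] proved that $(10k)^k+k$ vertices suffice. This was improved to $4(2k+3)^8$ by Lovász [7, Theorem 5.33], and to $4k^2-k$ by Grzesik, Král' and Pikhurko [9]. When the blocks have distinct degrees, as they do for generic parameters, Spencer [8] obtained $8k-4$. This was lowered to $2k+1$ in [9]. To our knowledge, no sublinear bound was known for generic parameters, and the order of growth was open.

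In this paper, we show that the answer for generic parameters is
$$\sqrt{8\log_2k}+O(\log\log k).$$
The upper bound is explicit. For instance, $17$ vertices suffice for $1000$ blocks, where the earlier bound is $2001$.

The lower bound is the harder part, because a dimension count does not give it. Motifs outnumber parameters already at about $2\sqrt{\log_2k}$ vertices. Beyond that size, the block models form a set of very high codimension in the space of motif densities. We show that, up to the true threshold, all the missing directions are supplied by small perturbations placed on three or four blocks at a time.

Forcing differs from identifiability, where the competing model is assumed to have $k$ blocks as well. Generic identifiability was established by Allman, Matias and Rhodes [10], and with $2k$ vertices by Celisse, Daudin and Pierre [11]. A goodness-of-fit test cannot make that assumption, since it is part of what is being tested. Our lower bound also differs from those for special families, such as affiliation models [10, Proposition 9] and degree-corrected models of rank two [12]. It holds for almost every block model.

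Several ingredients have precedents. The upper bound follows the scheme of the distinct-degree arguments in [8], [9], with a much larger family of rooted graphs in place of stars. Its last step is a known property of the $4$-cycle (see, e.g., [18]). That the signed density of the $4$-clique can dominate that of the $4$-cycle goes back to work on Ramsey multiplicity [13], [14]. Amplifying this effect by tensor powers and confining it to a small set is a device used in [15]. That the set of all motif density vectors has interior points was proved in [16]. Our main technical contribution is the rank computation in Theorem III.4.

Section II gives the background. Section III states the main results, and Section IV applies them to testing. Section V concludes. The proofs are in the Appendix.

We write $[k]=\{1,\dots,k\}$ and take logarithms in base $2$. Graphs are finite and simple. A graph $F$ has $v(F)$ vertices and edge set $E(F)$, and $F[P]$ is its subgraph induced on $P$. The complete graph and the cycle on $j$ vertices are $K_j$ and $C_j$.

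## II. Background

A *kernel* is a bounded symmetric measurable function on $[0,1]^2$. A *graphon* is a kernel with values in $[0,1]$. A graphon $W$ defines a random graph $\mathbb G(n,W)$: draw independent uniform points $x_1,\dots,x_n$, and join $i$ and $j$ independently with probability $W(x_i,x_j)$. The density of a graph $F$ in a kernel $W$ is
$$t(F,W):=\int\prod_{ij\in E(F)}W(x_i,x_j)\prod_i dx_i .$$

Let $\mathcal C_n$ be the set of connected graphs with $2$ to $n$ vertices, up to isomorphism, and put
$$t_n(W):=(t(F,W))_{F\in\mathcal C_n}.$$
Densities multiply over components. By inclusion–exclusion, $\mathbb G(n,W)$ and $\mathbb G(n,W')$ thus have the same law if and only if $t_n(W)=t_n(W')$. We call $W$ and $W'$ *equivalent* if this holds for all $n$.

The *rank* of a graphon is the rank of its integral operator. The densities $t(C_j,W)$, $j\ge3$, are power sums of the eigenvalues, and they determine the nonzero spectrum. Hence equivalent graphons have equal rank.

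Let $\Theta_k$ be the set of pairs $\theta=(\pi,B)$, where $\pi$ is a positive probability vector on $[k]$ and $B$ is a symmetric $k\times k$ matrix with entries in $(0,1)$. The *block model* $W_\theta$ splits $[0,1]$ into blocks of lengths $\pi_a$ and equals $B_{ab}$ on the product of blocks $a$ and $b$. Its rank is at most $k$. Block $a$ has *degree* $d_a=\sum_b\pi_bB_{ab}$.

**Definition II.1 (Forcing order).** The forcing order $n(\theta)$ is the least $n\ge2$ such that every graphon $W$ with $t_n(W)=t_n(W_\theta)$ is equivalent to $W_\theta$.

A property holds for *generic* $\theta$ if it holds outside the zero set of a polynomial that does not vanish identically on $\Theta_k$. It then holds on an open set of full Lebesgue measure.

The maximal rank of a matrix with analytic entries is attained almost everywhere; see [17, Proposition II.1], where for Jacobian matrices it is called the characteristic rank. We use the following polynomial version.

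**Proposition II.1.** *Let $M(w,A)$ be a matrix whose entries are polynomials in a vector $w\in\mathbb R^k$ and a symmetric matrix $A\in\mathbb R^{k\times k}$. Suppose that each minor of $M$ is homogeneous in $w$. If $M$ has rank at least $\rho$ at one real point, then $M(\pi,B)$ has rank at least $\rho$ for generic $(\pi,B)\in\Theta_k$.*

**Remark II.1.** The point $(w,A)$ need not describe a probability model. We will use zero and negative weights, and arbitrary real entries.

## III. Forcing order of generic block models

**Theorem III.1 (Main result).** *There is an absolute constant $C$ such that, for every $k\ge4$ and generic $\theta\in\Theta_k$,*
$$\left|\,n(\theta)-\sqrt{8\log k}\,\right|\le C\log\log k .$$

For each of the two bounds, we give a rank condition on $\theta$ that implies the bound, and we show that the condition is generic.

### A. Sufficient motif size

For a graph $H$, define the *cone density*
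$$f_H(x;W):=\int\prod_{i}W(x,x_i)\prod_{ij\in E(H)}W(x_i,x_j)\prod_i dx_i ,$$
where $i$ runs over the vertices of $H$. We allow the graph with no vertices, for which $f_H=1$.

The function $f_H(\cdot\,;W_\theta)$ is constant on blocks. Let $M_m(\theta)$ be the matrix of its values, with one column for each block and one row for each unlabeled graph $H$ on at most $m$ vertices. Denote the number of rows by $\Gamma_m$.

**Theorem III.2.** *Let $m\ge1$. If $M_m(\theta)$ has rank $k$ and the degrees $d_1,\dots,d_k$ are distinct, then $n(\theta)\le2m+3$.*

**Proposition III.1.** *Let $m\ge6$ and $k\le\Gamma_m$. For generic $\theta\in\Theta_k$, the matrix $M_m(\theta)$ has rank $k$ and $n(\theta)\le2m+3$.*

Using only edgeless graphs $H$, whose cones are stars, requires $m=k-1$ and gives the bound $2k+1$ of [9]. Table I compares the two bounds.

**Table I.** Number of vertices sufficient to force a generic model with $k=\Gamma_m$ blocks.

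| $m$ | $k$ | Bound of [9] | Proposition III.1 |
|---|---|---|---|
| 6 | 209 | 419 | 15 |
| 7 | 1,253 | 2,507 | 17 |
| 8 | 13,599 | 27,199 | 19 |
| 9 | 288,267 | 576,535 | 21 |

### B. Necessary motif size

**Definition III.1 (Clique Jacobian).** Let $w\in\mathbb R^k$ and let $A$ be symmetric. For $F\in\mathcal C_n$, $j\in\{2,3,4\}$ and $a=(a_1,\dots,a_j)\in[k]^j$, put
$$J_F(a):=\sum_{(v_1,\dots,v_j)}\ \sum_{\varphi}\ \prod_{v\notin R}w_{\varphi(v)}\prod_{\substack{uv\in E(F)\\ \{u,v\}\not\subseteq R}}A_{\varphi(u)\varphi(v)} .\tag{1}$$
The first sum is over the ordered $j$-cliques of $F$, and $R=\{v_1,\dots,v_j\}$. The second is over the maps $\varphi:V(F)\to[k]$ with $\varphi(v_q)=a_q$ for all $q$. The clique Jacobian $J_n(w,A)$ is the matrix with these entries. Its rows are indexed by $F\in\mathcal C_n$ and its columns by $a\in[k]^2\cup[k]^3\cup[k]^4$.

Up to positive factors, the columns of $J_n(\theta)$ with $j=2$ are the derivatives of $t_n(W_\theta)$ with respect to $B$. The other columns are in general not tangent to the family of $k$-block models. Nevertheless, a graphon can move along each of them, with either sign and with arbitrarily small relative error. This leads to the following criterion.

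**Theorem III.3.** *Let $\theta\in\Theta_k$, and suppose that $J_n(\theta)$ has full row rank. For every integer $\rho\ge1$ and every $\varepsilon>0$, there is a block model $W$ of rank at least $\rho$ such that*
$$t_n(W)=t_n(W_\theta),\qquad \|W-W_\theta\|_\infty\le\varepsilon .$$
*In particular, $n(\theta)>n$.*

The clique Jacobian has about $k^4$ columns and $2^{n^2/2-O(n\log n)}$ rows. The next result shows that it has full row rank almost as soon as these numbers permit.

**Theorem III.4 (Generic rank of the clique Jacobian).** *There is an absolute constant $C_0$ with the following property. If $n\ge2$ and*
$$\log k\ \ge\ n^2/8+C_0\,n\log n,\tag{2}$$
*then $J_n(\theta)$ has full row rank for generic $\theta\in\Theta_k$.*

**Remark III.1.** Three kinds of motifs are critical for Theorem III.4, and each leads to the constant $1/8$.

- There are about $2^{n^2/2}$ motifs in all, and about $k^4$ columns.
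- There are about $2^{n^2/4}$ triangle-free motifs, and their rows are supported on only $k^2$ columns.
- A motif may consist of two halves that share one vertex. The roughly $2^{n^2/8}$ choices for the half not containing the clique must then be told apart through the $k$ possible images of that vertex.

**Remark III.2.** Genericity is needed for both bounds. If all entries of $B$ are equal, then $n(\theta)\le4$ by [5]. Affiliation models with unknown block sizes can require $k$ vertices [10, Proposition 9].

## IV. Applications

Suppose that we observe independent copies of $\mathbb G(n,W)$, where $W$ is an unknown graphon. They may be a population of small networks, or disjoint vertex samples from one large network.

### A. Goodness-of-fit tests

**Corollary IV.1.** *The following hold for generic $\theta\in\Theta_k$.*

*(i) Let $m\ge6$, $k\le\Gamma_m$ and $n\ge2m+3$. As the number of copies grows, Pearson's $\chi^2$ test of the hypothesis $W=W_\theta$ has power tending to one against every graphon not equivalent to $W_\theta$.*

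*(ii) If (2) holds, there are block models of arbitrarily large rank under which every test, for every number of copies, rejects with the same probability as under $W_\theta$.*

In case (ii), the number of motif densities can be $k^{4-o(1)}$, almost the square of the number of parameters. Thus a test can have a very large number of residual degrees of freedom and still be blind to some alternatives.

### B. Determining the number of communities

The Gram matrix of the functions $f_H$ with $v(H)\le m$ is determined by $t_{2m+1}(W)$. In the setting of Proposition III.1, its rank is the number $k$ of blocks. The law on $2m+3$ vertices then certifies this number among all graphons. Below the threshold, no upper bound can be certified.

**Corollary IV.2.** *Suppose that (2) holds. Let $\hat k\in\mathbb N\cup\{\infty\}$ be an upper confidence bound for the number of blocks, with coverage at least $1-\alpha$ under every block model. For generic $\theta\in\Theta_k$, we have $\hat k=\infty$ with probability at least $1-\alpha$ under $W_\theta$.*

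## V. Conclusions

A generic block model with $k$ blocks is singled out among all graphons by its motifs on $\sqrt{8\log k}+O(\log\log k)$ vertices, and smaller motifs do not suffice. The threshold is governed by the rank of the clique Jacobian rather than by the number of parameters. We have not determined the second-order term. Our results also concern exact densities. How accurately these must be estimated to certify a given fit remains open.

## References

[1] E. Abbe, "Community detection and stochastic block models: Recent developments," *J. Mach. Learn. Res.*, vol. 18, no. 177, 2018.

[2] P. J. Bickel, A. Chen, and E. Levina, "The method of moments and degree distributions for network models," *Ann. Statist.*, vol. 39, 2011.

[3] L. M. Gunderson, G. Bravo-Hermsdorff, and P. Orbanz, "The graph pencil method: Mapping subgraph densities to stochastic block models," in *NeurIPS*, 2023.

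[4] P.-A. Maugis, S. C. Olhede, C. E. Priebe, and P. J. Wolfe, "Testing for equivalence of network distribution using subgraph counts," *J. Comput. Graph. Statist.*, vol. 29, 2020.

[5] F. R. K. Chung, R. L. Graham, and R. M. Wilson, "Quasi-random graphs," *Combinatorica*, vol. 9, 1989.

[6] L. Lovász and V. T. Sós, "Generalized quasirandom graphs," *J. Combin. Theory Ser. B*, vol. 98, 2008.

[7] L. Lovász, *Large Networks and Graph Limits*. AMS, 2012.

[8] J. Spencer, "Quasirandom multitype graphs," in *An Irregular Mind*. Springer, 2010.

[9] A. Grzesik, D. Král', and O. Pikhurko, "Forcing generalized quasirandom graphs efficiently," arXiv:2303.04041, 2023.

[10] E. S. Allman, C. Matias, and J. A. Rhodes, "Parameter identifiability in a class of random graph mixture models," *J. Statist. Plann. Inference*, vol. 141, 2011.

[11] A. Celisse, J.-J. Daudin, and L. Pierre, "Consistency of maximum-likelihood and variational estimators in the stochastic block model," *Electron. J. Stat.*, vol. 6, 2012.

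[12] S. H. Dharmawan and P. Chin, "Bounded-order non-identifiability in latent structure block models: The fiber in closed form," arXiv:2611.23547, 2026.

[13] A. Thomason, "A disproof of a conjecture of Erdős in Ramsey theory," *J. London Math. Soc.*, vol. 39, 1989.

[14] C. Jagger, P. Šťovíček, and A. Thomason, "Multiplicities of subgraphs," *Combinatorica*, vol. 16, 1996.

[15] E. Csóka, T. Hubai, and L. Lovász, "Locally common graphs," *J. Graph Theory*, vol. 102, 2023.

[16] P. Erdős, L. Lovász, and J. Spencer, "Strong independence of graphcopy functions," in *Graph Theory and Related Topics*. Academic Press, 1979.

[17] A. Shapiro, Y. Xie, and R. Zhang, "Goodness-of-fit tests on manifolds," arXiv:1909.05229, 2019.

[18] J. W. Cooper, D. Král', and T. L. Martins, "Finitely forcible graph limits are universal," *Adv. Math.*, vol. 340, 2018.

[19] P. Erdős, D. J. Kleitman, and B. L. Rothschild, "Asymptotic enumeration of $K_n$-free graphs," in *Colloquio Internazionale sulle Teorie Combinatorie*, vol. II, 1976.

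[20] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica*, vol. 7, 1992.

## Appendix

### Proof of Proposition II.1

Some minor of order $\rho$ is a nonzero polynomial. If it vanished on $\Theta_k$, then by homogeneity it would vanish for all positive $w$ and all $A$ with entries in $(0,1)$. This is an open set, a contradiction. ∎

### Proof of Theorem III.2

Since $M_m(\theta)$ has rank $k$, there are combinations $g_a=\sum_{v(H)\le m}c_{aH}f_H$ such that $g_a(\cdot\,;W_\theta)$ is the indicator of block $a$.

Let $t_{2m+3}(W)=t_{2m+3}(W_\theta)$. Write $g_a=g_a(\cdot\,;W)$ and $d(x)=\int W(x,y)\,dy$. Each of
$$\int(d-d_a)^2g_a^2,\qquad\int\Big(1-\sum_ag_a\Big)^2,\qquad\int g_a,\qquad\iint g_a(x)W(x,y)g_b(y)$$
is a fixed linear combination of densities of simple graphs with at most $2m+3$ vertices. They therefore take the same values as for $W_\theta$, namely $0$, $0$, $\pi_a$ and $\pi_a\pi_bB_{ab}$.

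By the first identity, $g_a$ vanishes almost everywhere outside $\{d=d_a\}$. These sets are disjoint. By the second identity, the $g_a$ are thus the indicators of a partition of $[0,1]$. By the last two, the parts have measures $\pi_a$, and $W$ has average $B_{ab}$ on the product of parts $a$ and $b$.

It remains to show that $W$ equals these averages. Let $\mathsf W$ be its integral operator, let $\mathsf P$ be the orthogonal projection onto the span of the $g_a$, and put $\mathsf S=\mathsf P\mathsf W\mathsf P$. The kernel of $\mathsf S$ is equivalent to $W_\theta$. In the Hilbert–Schmidt norm,
$$\|\mathsf S^2\|^2=t(C_4,W_\theta)=t(C_4,W)=\|\mathsf W^2\|^2 .$$
Also
$$\mathsf P\mathsf W^2\mathsf P=\mathsf S^2+\mathsf P\mathsf W(I-\mathsf P)\mathsf W\mathsf P$$
is a sum of two positive semidefinite operators. Hence $\|\mathsf P\mathsf W^2\mathsf P\|\ge\|\mathsf S^2\|=\|\mathsf W^2\|$.

The map $X\mapsto\mathsf PX\mathsf P$ is an orthogonal projection of the Hilbert–Schmidt space, so $\mathsf W^2=\mathsf P\mathsf W^2\mathsf P$. It follows that
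$$\|\mathsf W(I-\mathsf P)\|^2=\operatorname{tr}\big((I-\mathsf P)\mathsf W^2(I-\mathsf P)\big)=0 .$$
Since $\mathsf W$ is self-adjoint, $\mathsf W=\mathsf S$. ∎

### Proof of Proposition III.1

For real $(w,A)$ with $c$ indices, define the polynomial
$$p_H(x):=\sum_{\varphi:V(H)\to[c]}\ \prod_iw_{\varphi(i)}x_{\varphi(i)}\prod_{ij\in E(H)}A_{\varphi(i)\varphi(j)},\qquad x\in\mathbb R^c .$$
The $(H,a)$ entry of $M_m(w,A)$ is the value of $p_H$ at row $a$ of $A$. It is homogeneous in $w$ of degree $v(H)$.

Call $c$ *good* if $M_m$ has rank $c$ at some real point with $c$ indices. The number $1$ is good. Let $\gamma_j$ be the number of unlabeled graphs with exactly $j$ vertices, and put $N_j=\Gamma_j+(m-j)\gamma_j$. We claim that, for $1\le j\le m$:

> If $c=2^j-1$ is good, then every $k$ with $c\le k\le N_j$ is good.

Consider the graph whose $c$ vertices are the binary words of length less than $j$. A word is joined to a shorter word of length $i$ when its own $(i+1)$st letter is $1$. Choosing one word of each length shows that this graph contains every graph on at most $j$ vertices as an induced subgraph. Take $A$ to be its adjacency matrix, and take all weights equal to $1$.

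If $S$ induces $H'$ and $v(H)=v(H')$, then the coefficient of $\prod_{s\in S}x_s$ in $p_H$ counts the bijective homomorphisms from $H$ to $H'$. When graphs are ordered by their number of edges, these counts form a triangular matrix with nonzero diagonal. Polynomials of different degrees are independent, so the $p_H$ with $v(H)\le j$ are linearly independent. Adding an isolated vertex to $H$ multiplies $p_H$ by $\sum_sx_s$. This gives $\gamma_j$ independent polynomials in each of the degrees $j+1,\dots,m$.

Thus the span of the $p_H$ has dimension at least $N_j$ at one point $(w,A)$. This condition and the condition $\operatorname{rank}M_m=c$ each hold outside the zero set of a nonzero polynomial. Fix a point where both hold.

Evaluations at the $c$ rows of $A$ are then independent functionals on the span. Point evaluations generate its dual space, so we can add $k-c$ points and keep the evaluations independent. For each added point, introduce an index of weight zero whose entries towards the old indices are the coordinates of that point. The old columns of $M_m$ do not change, and the new columns are the added evaluations. This proves the claim.

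We have $(\gamma_0,\dots,\gamma_6)=(1,1,2,4,11,34,156)$. For $m\ge6$, the numbers $N_1,\dots,N_5$ are thus at least $7,12,20,41,87$. Adding an isolated or a dominating vertex shows that $\gamma_{j+1}\ge2\gamma_j$ for $j\ge1$, so $\gamma_j\ge2^{j+1}$ for $j\ge6$. Therefore $N_j\ge2^{j+1}-1$ for all $1\le j<m$.

By induction on $j$, every $k\le N_m=\Gamma_m$ is good. Proposition II.1 gives the rank statement. The degrees are distinct for generic $\theta$, so Theorem III.2 gives the bound on $n(\theta)$. ∎

### Proof of Theorem III.3

Decrease $\varepsilon$ so that all entries of $B$ lie in $(\varepsilon,1-\varepsilon)$.

*Step 1: Three kernels.* We identify a symmetric matrix with the step kernel having equal steps. Densities multiply under tensor products of step kernels.

Let $\psi$ equal $1$ on $[0,1/3]$ and $-1/2$ elsewhere. Its first three moments are $0$, $1/2$ and $1/4$. Put
$$X_2=1,\qquad X_3(x,y)=\psi(x)\psi(y),\qquad X_4=X_3\otimes\operatorname{diag}(1,-1)\otimes Q^{\otimes s}.$$
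Here $s$ is an even integer, and $Q$ is the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. All three kernels are bounded by $1$ in absolute value.

Since $Q^2=4I$, we have $t(C_4,Q)=1/4$. Grouping the maps $[4]\to[4]$ by their fiber sizes $1111$, $211$, $22$, $31$ and $4$ gives
$$t(K_4,Q)=(24-144+36-48+4)/256=-1/2 .$$
The densities of $K_3$, $C_4$ and $K_4$ in $X_3$ are $2^{-3}$, $2^{-4}$ and $2^{-8}$. A connected graph with $v$ vertices and $e$ edges has density $2^{-v}(1+(-1)^e)$ in $\operatorname{diag}(1,-1)$. Consequently:

- (a) $t(K_j,X_j)>0$ for $j=2,3,4$.
- (b) A graph with a vertex of degree one has density zero in $X_3$ and in $X_4$.
- (c) A connected graph with an odd number of edges has density zero in $X_4$.
- (d) $t(C_4,X_4)=2^{4-s}\,t(K_4,X_4)$.

By (b) and (c), the only graphs in $\mathcal C_j$ with nonzero density in $X_j$ are $K_j$ and, when $j=4$, the cycle $C_4$.

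*Step 2: The perturbation.* Let $N=|\mathcal C_n|$, and choose $N$ columns of $J_n(\theta)$ that form an invertible matrix $J$. For small $\eta>0$, define $\delta_j>0$ by
$$\delta_j^{\,j}\,\varepsilon^{\binom j2}\,t(K_j,X_j)=\eta .\tag{3}$$
For each chosen column $a=(a_1,\dots,a_j)$, take intervals $S_{a,1},\dots,S_{a,j}$ of length $\delta_j$, with $S_{a,q}$ inside block $a_q$. Take one more interval $S_0$ of length $\eta$ inside block $1$. For small $\eta$, all these intervals can be chosen disjoint. Identify each of them with $[0,1]$ by rescaling.

For $z\in[-1,1]^N$, define a kernel $Y_z$ as follows.

- On $S_{a,q}\times S_{a,q'}$ with $q\ne q'$, it equals $\varepsilon z_aX_j$ if $\{q,q'\}=\{1,2\}$, and $\varepsilon X_j$ otherwise.
- On $S_0\times S_0$, it equals $\varepsilon I_\rho$.
- Elsewhere it is zero.

Then $W_z=W_\theta+Y_z$ is a block model within $\varepsilon$ of $W_\theta$. Its restriction to $S_0\times S_0$ is given by the positive definite matrix $B_{11}\mathbf 1\mathbf 1^\top+\varepsilon I_\rho$. So $W_z$ has rank at least $\rho$.

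*Step 3: Expansion.* Expand $t(F,W_z)$ according to the set $D\subseteq E(F)$ of edges that use $Y_z$. Split each term further according to the interval assigned to each vertex covered by $D$. The number of terms is bounded by a function of $n$.

A term vanishes unless each component of $D$ is assigned to $S_0$ or to the intervals of a single column. In the latter case, adjacent vertices of the component must have different intervals. The factors $W_\theta$ do not depend on the positions of the covered vertices within their intervals. So the term is a number in $[0,1]$ multiplied by one factor for each component of $D$.

A component in $S_0$ has factor $O(\eta^2)$. A component $D'$ in the intervals of a column $a\in[k]^j$ has factor
$$\delta_j^{\,v(D')}\,\varepsilon^{|E(D')|}\,z_a^{\,i}\,t(D',X_j),$$
where $i$ counts its edges between the first two intervals.

Fix $s$ and let $\eta\to0$. By Step 1 and (3), this factor is zero if $v(D')<j$, is $O(\eta)$ if $v(D')=j$, and is $o(\eta)$ if $v(D')>j$. So, up to $o(\eta)$, only three kinds of terms remain.

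- The empty set $D$ gives $t(F,W_\theta)$.
- The terms in which $D$ is a $j$-clique placed on the $j$ intervals of column $a$ sum to $\eta z_aJ_F(a)$, by (1) and (3).
- Each term in which $D$ is a $4$-cycle placed on the intervals of a column with $j=4$ is at most $\eta\,\varepsilon^{-2}2^{4-s}$ in absolute value, by (d).

Therefore
$$t_n(W_z)=t_n(W_\theta)+\eta\,\big(Jz+e(z)\big),$$
where $e$ is continuous and $\sup_z\|e(z)\|_\infty\le C'\,2^{-s}+o(1)$. The constant $C'$ depends only on $n$ and $\varepsilon$.

Choose $s$ large and then $\eta$ small, so that $z\mapsto-J^{-1}e(z)$ maps $[-1,1]^N$ into itself. By Brouwer's theorem it has a fixed point $z$, and then $t_n(W_z)=t_n(W_\theta)$. For $\rho>k$, the graphon $W_z$ is not equivalent to $W_\theta$, so $n(\theta)>n$. ∎

### Proof of Theorem III.4

Besides Menger's theorem, we use two published results.

- Every $r$-connected graph on $p$ vertices has an $r$-connected spanning subgraph with at most $rp$ edges [20].
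- Almost all labeled triangle-free graphs are bipartite, and the number of labeled $K_4$-free graphs on $p$ vertices is $2^{(1/3+o(1))p^2}$ [19].

For $j=2,3$, let $\nu_j(p)$ be the number of $K_{j+1}$-free graphs on $[p]$. Let $\nu_4(p)$ be the number of all graphs on $[p]$. There are at most $2^{p^2/4+p}$ bipartite graphs on $[p]$, and $1/3<3/8$. Hence
$$\log\nu_j(p)\le jp^2/8+O(p),\qquad j=2,3,4.\tag{4}$$

We will construct one real point $(w,A)$, with $2^{n^2/8+O(n\log n)}$ indices, at which $J_n$ has full row rank. The motifs are first sorted into families that share a sparse spanning subgraph. For each family, that subgraph is used to carry information about the other edges to a clique, where the members of the family are separated by a Vandermonde matrix.

*Step 1: Frames.* A *frame* is a triple $(T,G,P)$, where $T\subseteq G$ are graphs on $[h]$ with $2\le h\le n$, and $P\subseteq[h]$. With $p=|P|$, we require the following.

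- (F1) $G$ contains all pairs inside $P$, and at most $p(n-p)/2+53n\log n$ other pairs. We call the latter *outer* pairs.
- (F2) $T$ is connected and has at most $37n$ edges. Either $T[P]$ is $36$-connected, or $p=2$ and $T[P]$ is an edge.

We claim that there is a family of $2^{O(n\log n)}$ frames such that every connected graph $H$ on $[h]$, $2\le h\le n$, satisfies $T\subseteq H\subseteq G$ for one of them.

Given $H$, partition its vertices into pieces, starting with the single piece $[h]$. Suppose that a piece has more than $36$ vertices and does not induce a $36$-connected graph. Then it has a separating set $S$ with $|S|\le35$. Let $Z$ be a smallest component left after removing $S$, and split the piece into $Z$ and the rest. Repeat while possible.

Let $G$ consist of all pairs inside the final pieces, together with all pairs between $Z$ and $S$ for every split. Then $H\subseteq G$. The set $Z$ is at most half of its piece, so a vertex belongs to $Z$ in at most $\log n$ splits. The splits therefore contribute at most $35n\log n$ pairs.

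There are fewer than $n$ splits, and the vertices can be ordered so that every piece ever formed is an interval. Thus $G$ is specified by an ordering and, for each split, an interval and a set of at most $35$ vertices. This gives $2^{O(n\log n)}$ possibilities.

If a largest final piece has more than $36$ vertices, take it as $P$. The other pieces contain at most $p(n-p)/2$ pairs, so (F1) holds. Take a $36$-connected spanning subgraph of $H[P]$ with at most $36n$ edges, and extend it to a connected spanning subgraph $T$ of $H$ by at most $n$ edges.

Otherwise, $G$ has at most $18n+35n\log n$ pairs in all. Take $T$ to be a spanning tree of $H$, and take $P$ to be one of its edges.

In both cases there are $2^{O(n\log n)}$ possibilities for $(T,P)$. This proves the claim.

For $j\ge2$ and $p\le n$,
$$\frac{j(n^2-p^2)}8\ \ge\ \frac{(n-p)(n+p)}4\ \ge\ \frac{p(n-p)}2 .$$
Also $p(n-p)/2\le n^2/8$. By (4) and (F1), we can therefore fix an integer $b$ with $n^2/8\le b\le n^2/8+O(n\log n)$ such that the number $\mu$ of outer pairs of any frame satisfies
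$$\mu\le b,\qquad \log\nu_j(p)+\mu\le jb\quad(j=2,3,4).\tag{5}$$

*Step 2: Routing.* Fix a frame and a set $R=\{r_1,\dots,r_j\}\subseteq P$ of *roots*, with $j\in\{2,3,4\}$. Let $T_0$ be the set of edges of $T$ that are not inside $R$. Call a pair of $G$ *free* if it is neither in $T$ nor inside $R$.

The *source* of a free pair $e$ is its smaller endpoint. Choose a shortest path in $T$ from the source to $P$. Its last vertex, which is its only vertex in $P$, is the *gate* of $e$. We say that all vertices of this path *hold* $e$.

Let $m_i$ be the number of outer free pairs with gate $i$. Then $i$ is the gate of at most $m_i+n$ free pairs. By (5), at most one vertex has $m_i>b/2$. Call it *heavy*.

Let $g\in P\setminus R$ and $r\in R$. In this case $p>2$, so Menger's theorem gives $36$ internally disjoint paths from $g$ to $r$ in $T[P]$. At most four of them have a root or the heavy vertex in their interior. Keep $32$ of the others, and distribute the free pairs with gate $g$ among them as evenly as possible. Every vertex of such a path, except $r$, also *holds* the pairs assigned to the path. The vertex preceding $r$ is the *$r$-port* of these pairs. Do this for all $g$ and $r$.

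The holders of a free pair include its source and form a connected set in $T_0$. A root holds exactly the pairs of which it is the gate. Every other free pair has exactly one $r$-port for each root $r$.

Let $\Lambda_i$ be the set of pairs held by $i$. We bound its size.

- A vertex outside $P$ holds only outer pairs, so $|\Lambda_i|\le b$.
- A root, or the heavy vertex, has $|\Lambda_i|\le m_i+n\le b+n$.
- Any other vertex lies in the interior of at most one path for each $(g,r)$. There are at most $n^2/2$ free pairs, so
$$|\Lambda_i|\le\frac b2+n+4\Big(\frac{n^2}{64}+n\Big)\le b+5n .$$

*Step 3: A weighted graph for the frame and roots.* Put $k_r=2^{b-m_r}$ for $r\in R$, and $k_i=1$ for $i\notin R$. Put $\kappa_{r_q}=k_{r_1}\cdots k_{r_{q-1}}$. Assign distinct primes $x_e$ to the free pairs.

The index set is a disjoint union of layers $I_1,\dots,I_h$. Layer $I_i$ consists of all triples $(\ell,\sigma,u)$, where

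- $\ell\in\{0,1\}^{\Lambda_i}$,
- $\sigma$ assigns a sign $\sigma_e=\pm1$ to each free pair $e$ with source $i$,
- $u\in\{0,\dots,k_i-1\}$.

By Step 2, $|I_i|\le2^{b+6n}$. For an element of $I_i$, put
$$\chi(\ell,\sigma):=\prod_{e\text{ with source }i}\tfrac12\,\sigma_e^{\ell_e}.$$

The weights and entries depend on variables $\lambda_i$, $i\notin R$, and $z_e$, $e\in T_0$. An element of $I_i$ has weight $\lambda_i\chi(\ell,\sigma)$ if $i\notin R$, and weight zero if $i\in R$. The symmetric entry between $(\ell,\sigma,u)\in I_i$ and $(\ell',\sigma',u')\in I_{i'}$ is defined as follows.

- If $e=ii'$ is free and has source $i$, the entry is $\sigma_e$.
- If $ii'\in T_0$, the entry is $z_{ii'}$ when $\ell$ and $\ell'$ agree on $\Lambda_i\cap\Lambda_{i'}$, and zero otherwise. If one endpoint, say $i'$, is a root $r$, this entry is further multiplied by
$$\prod_{e\text{ with }r\text{-port }i}x_e^{\,\ell_e\kappa_ru'} .$$
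- All other entries are zero.

Let $(w,A)$ be the disjoint union of these weighted graphs, with zero entries between them. The union is over all frames from Step 1, all root sets, and all values of the variables in the grid $\{1,\dots,n^2\}$. There are at most $38n$ variables. So the total number of indices is at most
$$2^{O(n\log n)}\cdot n^4\cdot(n^2)^{38n}\cdot n2^{b+6n}=2^{n^2/8+O(n\log n)} .\tag{6}$$

*Step 4: Equations for a left null vector.* Suppose that $\sum_{F\in\mathcal C_n}\alpha_FJ_F(a)=0$ for all columns $a$ of $J_n(w,A)$. For a connected labeled graph $H$ isomorphic to $F$, put $\tilde\alpha(H)=|\mathrm{Aut}(F)|\,\alpha_F$.

Fix a frame and a root set $R$. Since each $F$ is connected, a column whose indices lie in one member of the disjoint union can be computed within that member. For $a\in I_{r_1}\times\dots\times I_{r_j}$, the sum $\sum_F\alpha_FJ_F(a)$ is thus a polynomial in $(\lambda,z)$ that vanishes on the grid. Its degree in each variable is less than $n^2$, so it is the zero polynomial.

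Let $\Phi_R$ be the set of free pairs whose gate is a root. Fix $\beta\in\{0,1\}^{\Phi_R}$ and an integer $y$ with $0\le y<\prod_{r\in R}k_r$. Write $y=\sum_{r\in R}\kappa_ru_r$ with $0\le u_r<k_r$.

Consider the columns whose index in each root layer $I_r$ has the form $(\beta|_{\Lambda_r},\sigma,u_r)$, with the signs arbitrary. Multiply the polynomial of each such column by the product of $\chi$ over its $j$ indices, and add the results. In this sum, extract the coefficient of
$$\prod_{i\notin R}\lambda_i\prod_{e\in T_0}z_e .$$

Root layers have weight zero. Hence a term of (1) contributes to this coefficient only if it sends exactly one vertex of $F$ to each layer. Such a term identifies $F$ with a graph $H$ on $[h]$ in which $R$ is a clique. The variables $z_e$ force $T\subseteq H$, and the zero entries force $H\subseteq G$. Each such $H$ arises from $|\mathrm{Aut}(H)|$ identifications.

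For a given $H$, now sum over the indices within the layers. For a free pair $e$, the sum over $\sigma_e$ is
$$\tfrac12\sum_{\sigma_e=\pm1}\sigma_e^{\,\ell_e+\mathbf 1\{e\in E(H)\}} .$$
It equals $1$ if the source has $\ell_e=\mathbf 1\{e\in E(H)\}$, and $0$ otherwise. The entries on $T_0$ force the same value at every holder of $e$, because the holders are connected in $T_0$. So all the vectors $\ell$ are determined by $H$, and $H$ must agree with $\beta$ on $\Phi_R$. The factors at the ports multiply to $x(H)^y$, where
$$x(H):=\prod_{\substack{e\in E(H)\setminus\Phi_R\\ e\text{ free}}}x_e .$$
We conclude that
$$\sum_H\tilde\alpha(H)\,x(H)^y=0,\qquad 0\le y<\prod_{r\in R}k_r .\tag{7}$$
The sum is over the graphs $T\subseteq H\subseteq G$ in which $R$ is a clique and which agree with $\beta$ on $\Phi_R$. By unique factorization, the numbers $x(H)$ in (7) are distinct.

*Step 5: Solving the equations.* Fix a frame. We prove the following for $j=4,3,2$, in this order:

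> If $T\subseteq H\subseteq G$ and $H[P]$ contains a $j$-clique, then $\tilde\alpha(H)=0$.

Take that clique as $R$, and take $\beta$ from $H$. If $j<4$, then by the preceding case every graph with a nonzero coefficient in (7) is $K_{j+1}$-free on $P$. A graph in (7) is determined by its restriction to $P$ and by its outer free pairs outside $\Phi_R$. By (5), the number of nonzero coefficients is therefore at most
$$\nu_j(p)\,2^{\mu-\sum_{r\in R}m_r}\ \le\ 2^{jb-\sum_{r\in R}m_r}\ =\ \prod_{r\in R}k_r .$$
Restricted to these coefficients, (7) is a Vandermonde system with distinct nodes and at least as many equations as unknowns. Hence all coefficients vanish, which proves the statement.

By (F2), $H[P]$ always contains an edge, so the case $j=2$ covers every graph $T\subseteq H\subseteq G$. The frames cover $\mathcal C_n$, so $\alpha=0$. Thus $J_n(w,A)$ has full row rank.

Choose $C_0$ so that, under (2), $k$ is at least the number (6). Pad $(w,A)$ to $k$ indices with zero weights and entries, which does not change the existing columns. The entry $J_F(a)$ with $a\in[k]^j$ is homogeneous in $w$ of degree $v(F)-j$, so every minor is homogeneous in $w$. Proposition II.1 completes the proof. ∎

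### Proof of Theorem III.1

Put $L=\log k\ge2$. Since $\Gamma_m\ge2^{m(m-1)/2}/m!$, there is an $m\ge6$ with $\Gamma_m\ge k$ and $m\le\sqrt{2L}+O(\log L)$. Proposition III.1 gives $n(\theta)\le\sqrt{8L}+O(\log L)$ for generic $\theta$.

For the lower bound, let $n=\lfloor\sqrt{8L}-8C_0\log L\rfloor$. If $n<2$, there is nothing to prove. Otherwise $\log n\le(3+\log L)/2\le2\log L$, and so
$$n^2/8+C_0\,n\log n\le(n+4C_0\log n)^2/8\le L .$$
Theorems III.4 and III.3 give $n(\theta)>n$ for generic $\theta$. ∎

### Proofs of Corollaries IV.1 and IV.2

Under $W_\theta$, every graph on $[n]$ has positive probability. Pearson's test is therefore consistent against every other law on these graphs. Together with Proposition III.1, this gives Corollary IV.1(i).

Under (2), Theorems III.3 and III.4 provide, for every $\rho$, a block model of rank at least $\rho$ whose samples have the same law as those of $W_\theta$. This is Corollary IV.1(ii). Such a model has at least $\rho$ blocks. The coverage assumption then gives $\mathbb P_\theta(\hat k\ge\rho)\ge1-\alpha$ for every $\rho$, and letting $\rho\to\infty$ proves Corollary IV.2. ∎
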